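\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[3]
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\alt}{\operatorname{alt}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Sharp Decoupling Principle for Generalized Linear Regression with IID Row Prior}
\author{Claude}
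\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Bayes-optimal estimation of an $N\times M$ matrix with independent identically distributed (IID) rows, observed through a Gaussian mixing matrix and a row-wise channel. Zou and Yang predicted by the replica method that one row and its minimum mean square error (MMSE) estimate behave as in a single-vector Gaussian channel. We prove this decoupling principle, extend it to growing blocks of rows, and compute its error. The inference problem for $k\le N^{1-\varepsilon}$ rows is within relative entropy $O(k^2/N)$ of $k$ independent single-vector channels, and the MMSE matrix is within $O(1/N)$ of its replica value. The divergence of the posterior of $k$ rows from the nearest product law is determined to leading order for all $1\ll k\le N$. For $k=o(N)$ it is $\kappa k^2/N$, with an explicit $\kappa>0$. The results hold for real and complex models, any row prior with finite moments, and smooth identifiable channels, away from phase transitions. They require no log-concavity and no side information, and the replica equations may have several solutions.
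\end{abstract}

\section{Introduction}
Let a signal $X\in\mathbb F^{N\times M}$, where $\mathbb F=\mathbb R$ or $\mathbb C$, have IID rows $x_n$, and let it be observed through
\begin{align}
\cP(Y|Z)=\prod_{\ell=1}^L\cP(y_\ell|z_\ell),\qquad Z=HX, \label{model}
\end{align}
with a known $L\times N$ matrix $H$. Massive random access and quantized compressed sensing of jointly sparse signals are two examples. The main result of Zou and Yang \cite[Proposition 1]{ZY} is a decoupling principle: the joint law of $x_n$ and its MMSE estimate converges to that of an $M$-dimensional Gaussian channel, whose noise covariance solves a fixed point equation. Their derivation uses the heuristic replica method, as do the earlier ones for scalar signals \cite{Tanaka,GV} and for a fixed number of coordinates \cite{NT}. We ask when the principle is true, how many rows decouple at once, and how large the error is.

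For $M=1$, the replica formulas for the mutual information and the MMSE are proved in \cite{RP,BMDK,BKMMZ}, and \cite{RP} uses a weak pairwise form of decoupling. For real signals and fixed $M>1$, Aubin et al.\ \cite{Aubin} obtain a free energy formula under a technical hypothesis, which they note can be avoided by later methods. General results on overlap concentration and on the factorization of finitely many coordinates \cite{Barbier,BP} hold after averaging over added side information. For tensor models, \cite{CI} obtains overlap concentration at points where the limiting free energy is differentiable. The closest result on regression is due to S\'aenz and Sur \cite{SS}. They prove convergence in law for a fixed number of posterior coordinates when $M=1$, the prior is strongly log-concave and the likelihood is log-concave; unlike us, they allow a mismatched prior. The closest result in method is due to El Alaoui, Krzakala and Jordan \cite{EKJ}, who obtain optimal overlap rates in the rank-one spiked Wigner model by the cavity method of Talagrand \cite{Tal}. Approximate independence of marginals in other settings is studied in \cite{WT,AL}.

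Our contributions are the following.
\begin{itemize}
\item We prove the decoupling principle for blocks of $k$ rows, in relative entropy and with error $O(k^2/N)$. The posterior is the unperturbed one. Discrete and sparse priors are allowed, as is the regime in which message passing stops at a suboptimal fixed point.
\item We compute the error of decoupling for every growing block size up to $k=N$. In particular, the rate $k^2/N$ cannot be improved, and the error vanishes if and only if $k=o(\sqrt N)$.
\item We obtain the MMSE matrix with error $O(1/N)$ and the mutual information with a polynomial error.
\end{itemize}

Section II describes the model, and Section III states the results. Section IV analyzes the free energy and the overlaps. Section V constructs the equivalent channel and computes the decoupling error. Three auxiliary lemmas are proved in the appendices.

\textbf{Notations:} We identify $\mathbb F^M$ with $\mathbb R^d$, where $d=M$ or $2M$, and write $u\cdot v$ for the real inner product. $\cM$ is the space of real $d\times d$ matrices that represent $\mathbb F$-linear maps, with $\ip AB=\Tr(A^\T B)$ and norm $|A|$. Its symmetric and positive semidefinite elements form $\cS$ and $\cS_+$. The orthogonal projection onto $\cM$ is $\Pi$. In the complex case, $\Pi$ averages a matrix with its conjugate under multiplication by $\mathrm i$. We put $u\circ v=\Pi(uv^\T)$, which represents $\frac12uv^\dagger$ in the complex case. For a standard Gaussian $h\in\mathbb F$, circular if complex, $\E(hu)(hv)^\T=u\circ v$. For arrays with rows $u_n$ and $v_n$, we write $[U,V]=L^{-1}\sum_nu_n\circ v_n$.

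Constants $C,c>0$ do not depend on $N$ or $k$, and $N$ is large. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-K})$ for every $K$. As in \cite{EKY}, $\xi\prec\zeta$ or $\xi=O_\prec(\zeta)$ means that $|\xi|\le N^\eta\zeta$ w.o.p.\ for every $\eta>0$. For variables with polynomially bounded moments, such bounds pass to expectations and conditional expectations. The symbols $\preceq$, $\succeq$ and $\succ$ refer to the semidefinite order.

\section{Problem Formalization}
\subsection{System Model}
The entries $h_{\ell n}$ of $H$ are IID Gaussian with variance $1/L$, circular if $\mathbb F=\mathbb C$. The rows of $X$ have law $\cP_{\mathsf X}$ and are independent of $H$. Both $M$ and $\alpha=L/N$ are fixed. We write $\rho=\alpha^{-1}\E\,x_n\circ x_n$ and $g=\nabla_z\log\cP(y|z)$.

\begin{assumption}[Regularity]\label{A1}
The prior has mean zero and finite moments of all orders, and $\rho\succ0$. The channel has a positive density $\cP(y|z)$, smooth in $z$, with respect to a probability measure $\nu$. There is a function $\mathsf a(y)\ge1$ such that, for each $j\ge0$ and some $K=K_j$,
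\begin{align*}
|\nabla_z^j\log\cP(y|z)|\le K(\mathsf a(y)+|z|)^K,\qquad \int \mathsf a(y)^j\cP(y|z)\,\nu(dy)\le K(1+|z|)^K .
\end{align*}
\end{assumption}
This covers finite constellations and Bernoulli--Gaussian priors. It covers correlated Gaussian noise with or without quantization, and logistic outputs.

\subsection{MMSE Estimator and Decoupling Error}
The MMSE estimator is $\hat x_n=\E[x_n|Y,H]$. Let $S=\{1,\dots,k\}$. Write $X_S$ for the corresponding rows of $X$ and $H_S$ for the corresponding columns of $H$. We measure the error of decoupling by the posterior total correlation
\begin{align}
\TC_k=\E\,\KL\Big(\cP(X_S|Y,H)\,\Big\|\,\prod_{n\in S}\cP(x_n|Y,H)\Big)=I(X_S;Y,H)-kI(x_1;Y,H). \label{TC}
\end{align}
This is the mean divergence of the posterior from the nearest product law. It is nondecreasing in $k$.

\section{Main Results}
\subsection{Equivalent Single-Vector Channel}
For $\sigma\in\cS_+$, consider
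\begin{align}
b=\sigma x+\sigma^{1/2}w,\qquad x\sim\cP_{\mathsf X},\quad w\sim\mathcal N(0,I_d). \label{single}
\end{align}
Its posterior is $\pi_\sigma(dx|b)\propto e^{x\cdot b-x\cdot\sigma x/2}\cP_{\mathsf X}(dx)$, with mean $\hat x$ and covariance $C_x$. Let $\psi(\sigma)$ be the expected logarithm of the normalizing constant, and let $\sq(\sigma)=\alpha^{-1}\E\,\hat x\circ\hat x$.

For $p\in\cS$ with $0\preceq p\preceq\rho$, let $\omega\sim\mathcal N(0,p)$ and $\xi\sim\mathcal N(0,\rho-p)$ be independent, and let $y\sim\cP(\cdot|\omega+\xi)$. With $v_p(y|\omega)=\E_\xi\cP(y|\omega+\xi)$, define
\begin{align*}
\Psi(p)=\E\log v_p(y|\omega),\qquad \hat g=\nabla_\omega\log v_p,\qquad C_z=\nabla_\omega^2\log v_p,\qquad \sr(p)=\E\,\hat g\circ\hat g .
\end{align*}
For $s\in[0,1]$, define the potential
\begin{align}
\Phi_s(\sigma)=(1-s)\Big(\psi(\sigma)-\frac\alpha2\ip\sigma{\sq(\sigma)}\Big)+\alpha\Psi\big(s\rho+(1-s)\sq(\sigma)\big). \label{pot}
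\end{align}
Let $r$ maximize $\Phi_0$ among the solutions of
\begin{align}
\sigma=\sr(\sq(\sigma)), \label{fp}
\end{align}
and put $q=\sq(r)$ and $V=\rho-q$. These are the equations and the selection rule of \cite{ZY}. In the notation used there, $(\rho,q,r)$ represent $(\mathbf A/2\alpha,\mathbf B/2\alpha,2\tilde{\mathbf B})$, which we allow to be Hermitian, and $-\Phi_0$ is the free energy up to a constant. At $(\sigma,p)=(r,q)$, define two operators on $\cM$:
\begin{align}
\cK_x(A)=\alpha^{-1}\Pi\,\E[C_xAC_x],\qquad \cK_z(A)=\Pi\,\E[C_zAC_z]. \label{K}
\end{align}

\begin{assumption}[No phase transition]\label{A2}
The maximizing solution $r$ is unique and positive definite, and $\cK_x\cK_z$ has spectral radius less than $1$ on $\cS$.
\end{assumption}
Since $C_x=\nabla_b\hat x$ and the posterior is equivalent to the prior, it follows that $q\succ0$ and $V\succ0$. For $\Gamma\in\cM$, let $(z,\omega)$ be centered Gaussian with covariances $\rho$ and $q$ and with $\E z\omega^\T=\Gamma$, whenever such a pair exists. Draw $y\sim\cP(\cdot|z)$, and let $P_\Gamma$ be the law of $(y,\omega)$.

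\begin{assumption}[Identifiability]\label{A3}
$P_\Gamma=P_q$ only for $\Gamma=q$, and the family $P_\Gamma$ has nonsingular Fisher information at $\Gamma=q$.
\end{assumption}

\subsection{Analytical Results}
Assumptions \ref{A1}--\ref{A3} are in force, and $\varepsilon\in(0,1)$ is arbitrary and fixed. The variables $x,b,\hat x$ refer to \eqref{single} with $\sigma=r$.

\begin{proposition}[Decoupling principle]\label{P1}
Let $1\le k\le N^{1-\varepsilon}$, and let $P$ be the law of $(X_S,Y,H)$. There are statistics $b_1,\dots,b_k$ of $(Y,H)$ and a law $\tilde P$ for $(X_S,Y,H)$ with the following properties. Under $\tilde P$, the pairs $(x_n,b_n)$ are IID copies of $(x,b)$, and the posterior of $X_S$ is exactly $\prod_n\pi_r(dx_n|b_n)$. Moreover,
\begin{align}
\KL(P\,\|\,\tilde P)\le Ck^2/N. \label{main1}
\end{align}
For every row $n$ and every bounded Lipschitz function $\varphi$,
\begin{align}
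\E\varphi(x_n,\hat x_n)&=\E\varphi(x,\hat x)+O(N^{-1/2}), \label{main2}\\
\E(x_n-\hat x_n)(x_n-\hat x_n)^\dagger&=\E(x-\hat x)(x-\hat x)^\dagger+O(N^{-1}). \label{main3}
\end{align}
\end{proposition}
\begin{proof} See Section \ref{S:real}. \end{proof}

\begin{proposition}[Exact decoupling error]\label{P2}
Let $\Theta(s)=\max_{\cS_+}\Phi_s-\Phi_0(r)-sI(x;b)$. Whenever $k\to\infty$ with $k\le N$,
\begin{align}
\TC_k=(1+o(1))\,N\,\Theta(k/N). \label{main4}
\end{align}
As $s\to0$, we have $\Theta(s)=\kappa s^2+O(s^3)$, where
\begin{align}
\kappa=\frac\alpha4\big\langle V,\ \cK_z(I-\cK_x\cK_z)^{-1}V\big\rangle>0. \label{kappa}
\end{align}
For $1\le k\le N^{1-\varepsilon}$,
\begin{align}
\TC_k=\kappa\frac{k^2}N+O\Big(\frac kN+\frac{k^3}{N^2}\Big). \label{main5}
\end{align}
Finally, $I(X;Y|H)=N\big(\alpha\Psi(\rho)-\Phi_0(r)\big)+O(N^{1-c})$.
\end{proposition}
\begin{proof} See Section \ref{S:err}. \end{proof}

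\begin{remark}
The prediction of \cite{ZY} is \eqref{main2} without the rate. By data processing and the chain rule, \eqref{main1} bounds both the divergence of $(x_n,b_n)_{n\le k}$ from $k$ independent channels and the mean divergence of the true posterior from $\prod_n\pi_r(\cdot|b_n)$. Both approximations therefore hold in total variation when $k=o(\sqrt N)$. By \eqref{main5} and monotonicity, no product law approximates the posterior in relative entropy for larger blocks.
\end{remark}

\subsection{Discussion}
\begin{remark}[Checking the assumptions]
Let $z\sim\mathcal N(0,\rho)$ and $\bar z=\E[z|y]$, and suppose that $A=\E\,\bar z\circ\bar z\succ0$. Then $\bar z\circ\omega$ has mean $A\rho^{-1}\Gamma$ under $P_\Gamma$, so Assumption \ref{A3} holds. Also $r\succeq\sr(0)=\rho^{-1}A\rho^{-1}\succ0$. By Gaussian integration by parts, this applies to the Gaussian and quantized Gaussian channels of \cite{ZY}.

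When $r\succ0$, Assumption \ref{A2} excludes only ties and marginal stability. Indeed, $r$ maximizes $\Phi_0$ on $\cS_+$ by Lemma \ref{L4}, so the Hessian $\frac\alpha2(\cK_x\cK_z\cK_x-\cK_x)$ is negative semidefinite. The eigenvalues of $\cK_x\cK_z$ on $\cS$ are thus real and at most $1$. This operator preserves $\cS_+$, so its spectral radius is an eigenvalue.

For Gaussian noise with covariance $\Sigma_w\in\cS_+$, equation \eqref{fp} reads $\Sigma_w=\sigma^{-1}-\rho+\sq(\sigma)$. By Sard's theorem, for almost every $\Sigma_w$ no solution has the eigenvalue $1$. Also, $\max\Phi_0$ is locally Lipschitz in $\Sigma_w\succ0$, and its gradient determines $r$ wherever it exists. Hence, for every prior in Assumption \ref{A1} and every $\alpha$, both propositions hold for almost every noise covariance.
\end{remark}

\begin{remark}[Identifiability cannot be omitted]
The familiar symmetry obstruction (see \cite{BKMMZ,EKJ}) makes the unrestricted statement of \cite{ZY} false. Take $M=1$, a circular Gaussian prior of variance $\alpha$, and $y=|z|^2$ plus Gaussian noise. By symmetry, $\hat x_n=0$. At the point where $\sq(\sigma)=\rho/2$, we have $\Phi_0(\sigma)-\Phi_0(0)=\alpha(\Psi(\rho/2)-\Psi(0))-O(1)$, which is positive for large $\alpha$. Then $r\ne0$, and so $\hat x\ne0$.
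\end{remark}

We do not treat non-Gaussian $H$, which the heuristic argument of \cite{ZY} allows. Noiseless channels, symmetric channels and the transition points themselves are also outside our results.

\section{Replica Analysis}
Replicas in this section are actual posterior samples, and no analytic continuation is involved. We first compute the free energy with a polynomial error. We use it to localize the overlap with overwhelming probability. The cavity method then gives the optimal rate.

\subsection{Interpolating Experiments}
An \emph{experiment} is specified by weights $t_n,u_n,\mu_\ell\in[0,1]$, matrices $\sigma_n\in\cS_+$, a matrix $0\preceq p\preceq\rho$, and a set of \emph{pinned} rows. The output $y_\ell$ is drawn from $\cP(\cdot|z_\ell)$, where
\begin{align*}
z_\ell=\sqrt{\mu_\ell}\sum_n\big(\sqrt{t_n}\,h_{\ell n}+\sqrt{u_n}\,h'_{\ell n}\big)x_n+\sqrt{1-\mu_\ell}\,(\omega_\ell+\xi_\ell).
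\end{align*}
Here $H'$ is an independent copy of $H$, and the $(\omega_\ell,\xi_\ell)$ are independent copies of $(\omega,\xi)$. The \emph{data} consist of $Y$, $H$, the $\omega_\ell$, the pinned rows, and one output of \eqref{single} with parameter $\sigma_n$ for each $x_n$. Let $\mathcal Z$ be the density of $Y$ and these side outputs, given the other data, with respect to $\nu^{\otimes L}\otimes\bigotimes_n\mathcal N(0,\sigma_n)$.

A row is \emph{regular} if it is not pinned and $(t_n,u_n,\sigma_n)=(1,0,0)$. A sample is regular if $\mu_\ell=1$. When everything is regular, we recover \eqref{model}. Taking $(t_n,u_n)=(0,1)$ amounts to hiding column $n$ of the mixing matrix.

Superscripts $a,b$ label \emph{replicas}, which are conditionally independent draws of the unobserved variables given the data. Each replica, together with the data, has the law of the true configuration. Therefore $x_n^a$, $z_\ell^a$ and all derivatives of $\log\cP(y_\ell|z_\ell^a)$ have bounded moments of every order, uniformly over experiments. For $a\ne b$, define
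\begin{align*}
Q^{ab}&=\frac1L\sum_nt_n\,x_n^a\circ x_n^b, & Q^{aa}&=\frac1L\sum_n(t_n+u_n)\,x_n^a\circ x_n^a,\\
R^{ab}&=\frac1L\sum_\ell\mu_\ell\,g_\ell^a\circ g_\ell^b, & R^{aa}&=\frac1L\sum_\ell\mu_\ell\,\Pi\frac{\nabla^2\cP}{\cP}(y_\ell|z_\ell^a),\\
K_\ell^{ab}&=\mu_\ell Q^{ab}+(1-\mu_\ell)p, & K_\ell^{aa}&=\mu_\ell Q^{aa}+(1-\mu_\ell)\rho .
\end{align*}
Let the parameters depend affinely on $\theta$, and denote $\theta$-derivatives by dots. With $\partial_\ell^a=\nabla_{z_\ell^a}+g_\ell^a$, put
\begin{align*}
\mathcal D_{ab}=\sum_\ell\ip{\dot K_\ell^{ab}}{\partial_\ell^a(\partial_\ell^b)^\T}+1_{a\ne b}\sum_nx_n^a\cdot\dot\sigma_nx_n^b .
\end{align*}

\begin{lemma}\label{L1}
Let $f$ be a function of $\theta$, $Y$, and the signals and channel inputs of $j$ replicas. Suppose that it is smooth in $\theta$ and the $z_\ell^a$, with all these derivatives polynomially bounded in $\mathsf a(y_\ell)$, $z_\ell^a$ and $x_n^a$. Then
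\begin{align}
\frac d{d\theta}\E f&=\E\dot f+\sum_{a\le b}c_{ab}\,\E\,\mathcal D_{ab}f, \label{df}\\
\frac d{d\theta}\E\log\mathcal Z&=\tfrac12\E\,\mathcal D_{12}1+\tfrac12\E[(\mathcal D_{11}1)\log\mathcal Z]. \label{dlog}
\end{align}
The nonzero coefficients are $c_{ab}=1$ for $a<b\le j$; $c_{aa}=\frac12$ and $c_{a,j+1}=1-j$ for $a\le j$; $c_{j+1,j+1}=\frac{1-j}2$; and $c_{j+1,j+2}=\binom j2$.
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

Applied to the two channels of Section III-A, the lemma gives the standard formulas (compare \cite{PP,Aubin})
\begin{align}
\nabla\psi=\tfrac\alpha2\sq,\quad \nabla\Psi=\tfrac12\sr,\quad d\sq(A)=\alpha^{-1}\Pi\E[C_xAC_x],\quad d\sr(A)=\Pi\E[C_zAC_z]. \label{grad}
\end{align}
For the last formula, note that for $j=2$ the operator in \eqref{df} acts in expectation as $(\partial^1-\partial^4)\cdot A(\partial^2-\partial^3)$, and that $(\partial^1-\partial^4)(g^1)^\T$ has conditional mean $C_z$. The formula for $d\sq$ is obtained in the same way, with $x^a$ in place of $\partial^a$ and $g^a$. Thus $\psi$ is convex, and $\sq$ and $\sr$ are monotone. Repeated use of the lemma shows that $\sq$ and $\sr$ are bounded together with all their derivatives.

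We use Barron's inequality \cite{Barron}, which is an instance of Markov's inequality. If an observation $O$ has conditional density $\pp$, and $\pp'$ is any other conditional density, then
\begin{align}
\Pr\{\log\pp'(O)-\log\pp(O)>t\}\le e^{-t}. \label{barron}
\end{align}
Comparing with the densities $1$ and $\cP(\cdot|z_\ell)$ shows that the log-density of one output $y_\ell$, given the other data, has bounded moments of all orders. If only sample $\ell$ depends on $\theta$, this log-density can replace $\log\mathcal Z$ in the last term of \eqref{dlog}, because $\int\nabla^2\cP\,d\nu=0$. Assumption \ref{A1} also gives
\begin{align}
\mathrm{TV}\big(\cP(\cdot|z),\cP(\cdot|z')\big)\le C|z-z'|(1+|z|+|z'|)^C. \label{TV}
\end{align}

Fix $1\le k\le N^{1-\varepsilon}$. An experiment is \emph{$m$-admissible} if it has at most $k+m$ irregular rows, at most $m$ irregular samples, and $t_n+u_n=1$ for all but $m$ rows. The integer $m$ is arbitrary and fixed. Multiplicative constants may depend on $m$, but exponents do not.

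For $\Lambda\in\cS_+$, observe each row once more through \eqref{single} with parameter $\Lambda$, and keep only the first $J\le L$ samples. Let $\mathcal Z_J(\Lambda)$ be the density of $y_1,\dots,y_J$ and these new outputs, given the other data, with respect to $\nu^{\otimes J}\otimes\mathcal N(0,\Lambda)^{\otimes N}$. Let $F_J(\Lambda)$ be the value of $\E\log\mathcal Z_J(\Lambda)$ in the regular experiment. Then $|F_{J+1}-F_J|\le C$ and $\nabla F_J=\frac L2\E Q^{12}$.

\begin{lemma}\label{L2}
There is $\beta=\beta(\varepsilon,d)\in(0,\frac12]$ such that $\log\mathcal Z_J(\Lambda)-F_J(\Lambda)\prec N^{1-\beta}$, uniformly over admissible experiments, $J\le L$ and $|\Lambda|\le N^\beta$.
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

\begin{lemma}\label{L3}
Let $D\in\cS$ satisfy $0\preceq D\preceq I$, and let $0<t\le1$. Raise $\Lambda$ to $\Lambda+tD$ by observing $dW_n=Dx_n\,du+D^{1/2}dB_n$ for $0\le u\le t$, where the $B_n$ are independent Brownian motions. Put
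\begin{align*}
\mathsf e=\ip D\rho-\frac2{Lt}\log\frac{\mathcal Z_J(\Lambda+tD)}{\mathcal Z_J(\Lambda)} .
\end{align*}
(i) Let $X'$ be a possibly randomized estimate based on the data at level $\Lambda$, with $[X',X']\prec1$. Then $\ip D{[X-X',X-X']}\ge\mathsf e-O_\prec(N^{-1/2}/t)$.

\noindent(ii) Let $\bar X$ be the average over $u\in[0,t]$ of the posterior mean at time $u$. Then $\ip D{[X-\bar X,X-\bar X]}\le\mathsf e+O_\prec(N^{-1/2}/t)$.
\end{lemma}
\begin{proof} See Appendix C. \end{proof}

Bounds that hold w.o.p.\ for each $D$ will be turned into matrix inequalities by a union bound over a net of mesh $1/N$.

\subsection{Evaluation of Free Energy}
Lemmas \ref{L1}--\ref{L3} use only the bounds in Assumption \ref{A1}. Their proofs are unchanged if the signal has $N'\le N$ rows, provided that $\alpha^{-1}$ is read as $N'/L$ in $\rho$ and $\sq$. In this subsection we allow that generality.

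\begin{lemma}\label{L4}
Let $L/2\le J\le L$, and let $\lambda\in\cS_+$ with $|\lambda|\le1$. The supremum $\cU^*$ over $\cS_+$ of
\begin{align*}
\cU(\sigma)=N'\psi(\sigma)+J\Psi(\sq(\sigma))-\tfrac L2\ip{\sigma-\lambda}{\sq(\sigma)}
\end{align*}
is attained at a solution $\sigma^*$ of $\sigma=\lambda+\frac JL\sr(\sq(\sigma))$. If $\sigma^*-\lambda\succeq c_0I$ with $0<c_0\le1$, then $F_J(\lambda)=\cU^*+O(N^{1-c})$. The constants depend only on $c_0$, $\alpha$, $d$ and the bounds in Assumption \ref{A1}.
\end{lemma}

The upper bound below is a maximum principle in the spirit of Mourrat \cite{Mourrat}. The lower bound follows from the upper bound by a Gronwall argument. Neither requires $\Psi$ to be convex.

\begin{proof}
The flow $\dot\sigma=\lambda+\frac JL\sr(\sq(\sigma))-\sigma$ stays in a bounded part of $\cS_+$. By \eqref{grad}, $\dot\cU=\frac L2\ip{\dot\sigma}{d\sq(\dot\sigma)}\ge0$, with equality only if $d\sq(\dot\sigma)=0$. Along an orbit in a limit set, $\cU$ and hence $\sq$ are constant, so that orbit converges to a fixed point. Every value of $\cU$ is therefore at most its value at some fixed point. The fixed points form a compact set, which proves the first claim.

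\emph{Step 1: adding a sample.} Let $\beta$ be given by Lemma \ref{L2} with $\varepsilon=\frac12$. Let $\bar F_j(\Lambda)$ be the average of $F_j(\Lambda+uI)$ over $u\in[0,N^{-1/2}]$, so that $\bar F_j=F_j+O(\sqrt N)$. Let $|\Lambda|\le N^\beta/2$, $0\preceq p\preceq\rho$, $0<t\le1$ and $te\ge N^{-\beta/2}$. Consider the condition
\begin{align}
\bar F_j(\Lambda+tD)\le\bar F_j(\Lambda)+\tfrac{Lt}2\big(\ip Dp+e\big). \label{touch}
\end{align}
We claim that if \eqref{touch} holds for all $0\preceq D\preceq I$, then
\begin{align}
\bar F_{j+1}(\Lambda)-\bar F_j(\Lambda)\le\Psi(p)+C(e+N^{-1/8}). \label{one}
\end{align}
If in addition $\Lambda\succeq tI$ and \eqref{touch} holds for all $-I\preceq D\preceq0$, we claim that
\begin{align}
\bar F_{j+1}(\Lambda)-\bar F_j(\Lambda)=\Psi(p)+\tfrac12\big\langle\sr(p),\tfrac2L\nabla\bar F_j(\Lambda)-p\big\rangle+O(e^2+N^{-1/8}). \label{two}
\end{align}

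Give sample $j+1$ the weight $\mu$, and work at level $\Lambda+uI$. Let $\hat X$ be the posterior mean and $\hat Q=[\hat X,\hat X]$. Apply Lemmas \ref{L2} and \ref{L3}(i) to $X'=\hat X$, and take the conditional expectation given the data. Since $[X,X]-\rho\prec N^{-1/2}$, we get $\hat Q\preceq p+CeI$ w.o.p. Under the second hypothesis, apply Lemma \ref{L3}(ii) between the levels $\Lambda+uI-tD$ and $\Lambda+uI$, with $D\succeq0$. The conditional risk of $\hat X$ is at most that of $\bar X$, so also $\hat Q\succeq p-CeI$ w.o.p.

Let $\Sigma$ be the posterior covariance of $X$, viewed as a vector in $\mathbb R^{dN'}$. As in \eqref{grad}, $\frac d{du}\E\Tr\Sigma=-\E\Tr\Sigma^2$, and the Hessian of $F_j$ is $O(\E\Tr\Sigma^2)$, with $\Sigma$ taken at $\mu=0$. So $\E\Tr\Sigma^2\le CN^{3/2}$ on average over $u$, and $\bar F_j$ has Hessian $O(N^{3/2})$. The conditional variance of $Q^{12}$ is at most $CL^{-2}(\Tr\Sigma^2+\|\Sigma\|_{\rm op}\|\hat X\|^2)$. Hence, for each $\mu$,
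\begin{align*}
\E|Q^{12}-\hat Q|^2\le CN^{-1/4}\quad\text{on average over }u.
\end{align*}

The mean log-density of the new output equals $\Psi(p)$ at $\mu=0$ and $F_{j+1}-F_j$ at $\mu=1$. By \eqref{dlog}, its derivative is $\frac12G(\mu)+O(N^{-1/2})$, where
\begin{align*}
G(\mu)=\E[g_{j+1}^1\cdot(Q^{12}-p)g_{j+1}^2].
\end{align*}
Replacing $Q^{12}$ by $\hat Q$ costs $O(N^{-1/8})$ on average over $u$. What remains is the quadratic form of $\hat Q-p$ evaluated at the posterior mean of $g_{j+1}$. This proves \eqref{one}. Next, $G(0)=\ip{\sr(p)}{\E Q^{12}-p}$. By \eqref{df}, each term of $G'(\mu)$ is the expectation of two factors of the form $Q^{ab}-p$ or $Q^{aa}-\rho$, times a variable with bounded moments. Under the second hypothesis, its average is $O(e^2+N^{-1/8})$. This proves \eqref{two}.

\emph{Step 2: upper bound.} For $\theta=j/J<1$ and $\Lambda\succeq\lambda$, put
\begin{align*}
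w_j(\Lambda)=\theta\,\cU^*+(1-\theta)N'\psi(\varsigma_j),\qquad \varsigma_j=\lambda+\frac{\Lambda-\lambda}{1-\theta}.
\end{align*}
The gradient of $w_j$ is $\frac L2\sq(\varsigma_j)$, and its Hessian is $O(N/(1-\theta))$. The expression is convex in $\theta$, so
\begin{align}
w_{j+1}-w_j\ge\frac1J\Big(\cU^*-N'\psi(\varsigma_j)+\tfrac L2\ip{\varsigma_j-\lambda}{\sq(\varsigma_j)}\Big)\ge\Psi(\sq(\varsigma_j)). \label{super}
\end{align}
Let $\zeta=N^{-\beta/6}$. For $j\le(1-\zeta)J$, define
\begin{align*}
M_j=\max_{\Lambda\succeq\lambda}\big\{\bar F_j(\Lambda)-w_j(\Lambda)-\zeta L\Tr(\Lambda-\lambda)\big\}.
\end{align*}
We have $\bar F_j\le N'\psi+CN$, and $w_j\ge N'\psi-CN$ by convexity. So the maximum is attained, at a point with $|\Lambda|\le C/\zeta$. Take a maximizer for $M_{j+1}$. Since $|F_{j+1}-F_j|\le C$ and $|\varsigma_{j+1}-\varsigma_j|\le C/(N\zeta^3)$, condition \eqref{touch} holds there for $0\preceq D\preceq I$, with $p=\sq(\varsigma_j)$, $t=\zeta^2$ and $e=C\zeta$. Then \eqref{one} and \eqref{super} give $M_{j+1}\le M_j+C\zeta$. As $M_0\le C\sqrt N$, we conclude that
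\begin{align}
\bar F_j(\Lambda)\le w_j(\Lambda)+C_1\zeta L\qquad\text{for }\lambda\preceq\Lambda\preceq\sigma^*+I. \label{upper}
\end{align}

\emph{Step 3: lower bound.} Let $\Lambda_j=\lambda+(1-\theta)(\sigma^*-\lambda)$ and $p=\sq(\sigma^*)$, and put
\begin{align*}
\gamma_j=L^{-1}(w_j-\bar F_j)(\Lambda_j)+(C_1+1)\zeta .
\end{align*}
Then $\gamma_j\ge\zeta$ and $\gamma_0\le C\zeta$. Suppose that $\gamma_j\le1-\theta$, and take $t=\frac{c_0}2\sqrt{\gamma_j(1-\theta)}$. For $-I\preceq D\preceq I$, \eqref{upper} gives
\begin{align*}
\bar F_j(\Lambda_j+tD)\le\bar F_j(\Lambda_j)+\tfrac{Lt}2\ip Dp+L\gamma_j+\frac{CLt^2}{1-\theta}.
\end{align*}
Since $\Lambda_{j+1}-\Lambda_j=-\sr(p)/L$, condition \eqref{touch} holds at $\Lambda_{j+1}$ for both signs, with $e=C\sqrt{\gamma_j/(1-\theta)}$. The Hessian bound of Step 1 gives
\begin{align*}
\bar F_j(\Lambda_{j+1})-\bar F_j(\Lambda_j)=-L^{-1}\ip{\sr(p)}{\nabla\bar F_j(\Lambda_{j+1})}+O(N^{-1/2}).
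\end{align*}
When we add \eqref{two} at $\Lambda_{j+1}$, the gradient terms cancel:
\begin{align*}
\bar F_{j+1}(\Lambda_{j+1})-\bar F_j(\Lambda_j)=\Psi(p)-\tfrac12\ip{\sr(p)}p+O\big(\gamma_j/(1-\theta)\big).
\end{align*}
The main term is exactly $w_{j+1}(\Lambda_{j+1})-w_j(\Lambda_j)$. Hence $\gamma_{j+1}\le(1+C_2/(J-j))\gamma_j$. By induction, $\gamma_j\le C\zeta(1-\theta)^{-C_2}\le1-\theta$ as long as $1-\theta\ge\zeta^{1/(C_2+2)}$. At the last such $j$, we have $F_J(\lambda)=\bar F_j(\Lambda_j)+O(N(1-\theta))$ and $\cU^*=w_j(\Lambda_j)+O(N(1-\theta))$. The lemma follows.
\end{proof}

\subsection{Localization of the Overlap}
From now on $N'=N$ and $p=q$, unless stated otherwise.

\begin{lemma}\label{L5}
Uniformly over admissible experiments, $Q^{12}-q\prec N^{-c}$ for some $c>0$.
\end{lemma}

We estimate one replica with the help of a weak hint, and validate the estimate on held-out samples. The other replica is an equally valid explanation of those samples, so it must have the same overlap with the estimate. Paying for a hint of small information with an exponential bound is an idea familiar from \cite{AGK}.

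\begin{proof}
Let $J\ge(1-\tau)L$ and $|\lambda|\le\tau$. By compactness and the uniqueness of $r$, the maximizing fixed points in Lemma \ref{L4} tend to $r$ as $\tau\to0$. Since $I-\cK_z\cK_x$ is invertible on $\cS$, they are within $O(\tau)$ of $r$. The function $\cU$ is affine in $\lambda$, so
\begin{align*}
\cU^*(\lambda)-\cU^*(\lambda')=\tfrac L2\ip{\lambda-\lambda'}q+O(L\tau|\lambda-\lambda'|).
\end{align*}
Take $\tau=N^{-\gamma}$ with $\gamma>0$ small, and $t=\tau^4$. By Lemmas \ref{L2} and \ref{L4}, for $\Lambda\in\{0,tI\}$ the quantity $\mathsf e$ in Lemma \ref{L3} equals $\ip DV+O(\tau)$ w.o.p. All estimates below hold w.o.p.

Set aside $\lfloor\tau L\rfloor$ regular \emph{test samples}. Let $W$ be the path in Lemma \ref{L3} for the signal $X^2$, with $D=I$. Build $\bar X$ from $W$ and the data without the test samples. Then
\begin{align*}
\Tr[X^2-\bar X,X^2-\bar X]\le\Tr V+C\tau .
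\end{align*}
Given the full data, $X^1$ is independent of $(X^2,W)$. So Lemma \ref{L3}(i), with $J=L$ and $\Lambda=tI$, gives $[X^2-X',X^2-X']\succeq V-C\tau I$ for each estimate $X'$ built from the full data, $W$ and $X^1$. Taking $X'=\bar X$ shows that $[X^2-\bar X,X^2-\bar X]=V+O(\tau)$. Next take $X'$ with rows $\bar x_n\pm\sqrt\tau A\bar x_n$ or $\bar x_n\pm\sqrt\tau Ax_n^1$, where $A$ runs over a basis of $\cM$. Comparing traces shows that $[X^2-\bar X,\bar X]$ and $[X^2-\bar X,X^1]$ are $O(\sqrt\tau)$. Consequently,
\begin{align}
[\bar X,\bar X]=q+O(\sqrt\tau),\quad [X^2,\bar X]=q+O(\sqrt\tau),\quad [X^1,X^2]=[X^1,\bar X]+O(\sqrt\tau). \label{orth}
\end{align}

Bounded functions of $(y,\omega)$ that are uniformly Lipschitz in $\omega$ separate finite signed measures. By Assumption \ref{A3}, finitely many of them form a vector $T$ whose mean $\mathsf T(\Gamma)$ under $P_\Gamma$ satisfies
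\begin{align}
|\mathsf T(\Gamma)-\mathsf T(q)|\ge c|\Gamma-q|. \label{ident}
\end{align}
To see this, first choose components that make the derivative at $q$ injective. Then use continuity and compactness for the values of $\Gamma$ outside a neighborhood of $q$.

Let $\hat T$ be the average of $T(y_\ell,\sum_{n\text{ regular}}h_{\ell n}\bar x_n)$ over the test samples. Fix $a\in\{1,2\}$, and let $e_\ell^a\prec N^{-\varepsilon/2}$ be the contribution of the irregular rows to $z_\ell^a$. Suppose first that $W$ is replaced by an independent Brownian motion. The summands are then independent given $X^a$, $(e_\ell^a)$, $W$ and the non-test data. By Hoeffding's inequality, $\hat T$ is within $\tau$ of its conditional mean $\bar T^a$, except with probability $Ce^{-c\tau^3L}$.

Given the data and both replicas, the true law of $W$ has a density with second moment $e^{t\|X^2\|^2}$ relative to Brownian motion. This is at most $e^{C\tau^4L}$ w.o.p. By Cauchy--Schwarz, $|\hat T-\bar T^a|\le\tau$ holds w.o.p.\ under the true law as well, with $\bar T^a$ defined by the same formula.

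The quantity $\bar T^a$ is an average of means of $T(y,\omega)$, where $y\sim\cP(\cdot|z+e_\ell^a)$ and $(z,\omega)$ is centered Gaussian. All rows of $X^a$ and $\bar X$ are $O_\prec(1)$. So the covariance blocks of $(z,\omega)$ are $[X^a,X^a]$, $[X^a,\bar X]$ and $[\bar X,\bar X]$, up to $O_\prec(N^{-\varepsilon})$. Remove $e_\ell^a$, and apply maps $I+O(\sqrt\tau)$ in $\cM$ to $z$ and $\omega$ so that their covariances become exactly $\rho$ and $q$. By \eqref{TV},
\begin{align*}
\hat T=\mathsf T(\Gamma^a)+O(\sqrt\tau),\qquad \Gamma^a=[X^a,\bar X]+O(\sqrt\tau),\qquad a=1,2.
\end{align*}
By \eqref{orth}, $\Gamma^2=q+O(\sqrt\tau)$, and $\mathsf T$ is smooth near $q$. So \eqref{ident} forces $\Gamma^1=q+O(\sqrt\tau)$. Since $Q^{12}-[X^1,X^2]\prec N^{-\varepsilon}$, the last relation in \eqref{orth} completes the proof.
\end{proof}

\subsection{Joint Moments}
Define the \emph{deviations} $\delta^{ab}=Q^{ab}-q$ and $\hat\delta^{ab}=R^{ab}-r$ for $a\ne b$, and $\delta^{aa}=Q^{aa}-\rho$ and $\hat\delta^{aa}=R^{aa}$. The diagonal deviations involve one replica, so they are averages of independent or conditionally independent terms. In an admissible experiment they have mean $O(1/N)$, and they are $O(N^{-1/2})$ in every $L^i$. Put $\Delta^2=1/N+k^2/N^2\le2k/N$.

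\begin{lemma}\label{L6}
The following hold uniformly over admissible experiments.

\noindent(i) $\E|\delta^{12}|^2+\E|\hat\delta^{12}|^2=O(\Delta^2)$.

\noindent(ii) Let $\phi$ be a polynomial in the replicas of a row $x_n$. Let $\E_0\phi$ be its mean when $x_n$ is observed only through \eqref{single} with parameter $\sigma_n+t_nr$, or is known if it is pinned. Then $\E f\phi=\E f\,\E_0\phi+O(\Delta^2)$ for a linear form $f$ in the deviations, and $\E f\phi=O(\Delta^2)$ for a quadratic form $f$.

\noindent(iii) With $\Upsilon=L^{-1}\sum_{n\text{ irregular}}(t_n\E\,x_n^1\circ x_n^2-\alpha q)=O(k/N)$,
\begin{align*}
\E\delta^{12}=(I-\cK_x\cK_z)^{-1}\Upsilon+O(\Delta^2),\qquad \E\hat\delta^{12}=\cK_z\E\delta^{12}+O(\Delta^2).
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: detaching a site.} A \emph{site} is a row or a regular sample. For a row, we use the parameters $(\theta t_n,\theta u_n,\sigma_n+(1-\theta)t_nr)$. For a sample, we use $\mu_\ell=\theta$. Starting from an $m$-admissible experiment, we obtain $(m+1)$-admissible ones, with expectations $\E_\theta$ and $\E_1=\E$. At $\theta=0$ the site is independent of all the deviations.

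Let $f$ be a polynomial in the deviations, and let $\phi$ be a function of the site as in Lemma \ref{L1}. That lemma gives
\begin{align}
\frac d{d\theta}\E_\theta f\phi=\sum_{a\le b}c_{ab}\,\E_\theta\big[f\,\ip{\epsilon^{ab}}{\partial^a(\partial^b)^\T\phi}\big]+O(1/N). \label{cav}
\end{align}
For a sample, $\epsilon=\delta$ and $\partial^a=\partial_\ell^a$. For a row, $\partial^a$ is multiplication by $x_n^a$, $\epsilon^{ab}=t_n\hat\delta^{ab}$ for $a\ne b$, and $\epsilon^{aa}=(t_n+u_n)\hat\delta^{aa}$. The error consists of the terms in which $f$ is differentiated. Each derivative of a deviation with respect to $\theta$ or $z_\ell^a$ carries a factor $1/L$. For a row, the sum over $\ell$ is offset by the further factor $1/L$ in $\dot K_\ell^{ab}$.

First take $f=|\hat\delta^{12}|^{2i-2}\hat\delta^{12}$ and $\phi=g_\ell^1\circ g_\ell^2-r$, paired by the inner product. Averaging over regular samples gives $\E|\hat\delta^{12}|^{2i}$, up to the terms of the $m$ irregular ones. At $\theta=0$ the expectation vanishes. By Lemma \ref{L5} and $\hat\delta^{12}\prec1$, the main integrands in \eqref{cav} are $O_\prec(N^{-c})|\hat\delta^{12}|^{2i-2}$. The remaining ones are $O_\prec(N^{-1})|\hat\delta^{12}|^{2i-2}+O_\prec(N^{-2})|\hat\delta^{12}|^{2i-4}$, the last being absent for $i=1$. Induction on $i$, for all $m$ simultaneously, gives $\E|\hat\delta^{12}|^{2i}\prec N^{-ci}$. After decreasing $c$, every deviation is therefore $O_\prec(N^{-2c})$.

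Let $v$ be the left side of (i), and let $v_m$ be its supremum over $m$-admissible experiments. Put $\cE=\Delta^2+N^{-c}v_{m+1}$. For a quadratic form $f$, the main terms of \eqref{cav} contain three deviations, so
\begin{align}
\E_\theta f\phi=\E_0f\,\E_0\phi+O(\cE),\qquad \E_0f=\E f+O(\cE). \label{c2}
\end{align}
For a linear form $f$, inserting \eqref{c2} into \eqref{cav} gives
\begin{align}
\E_\theta f\phi=\E_0f\,\E_0\phi+\theta\sum_{a\le b}c_{ab}\big\langle\E[f\epsilon^{ab}],\ \E_0\,\partial^a(\partial^b)^\T\phi\big\rangle+O(\cE). \label{c1}
\end{align}

In Steps 2--4 we apply \eqref{c1} at regular sites, with $\theta=1$ and $\E_0\phi=0$, and we average over these exchangeable sites. Diagonal terms and irregular sites contribute $O(\cE')$, where $\cE'=\cE+\Delta\sqrt v$. Conditionally on the data, take the Hoeffding decomposition
\begin{align*}
\delta^{ab}=\delta_0+\delta_1^a+(\delta_1^b)^\T+\delta_2^{ab},\qquad a\ne b,
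\end{align*}
and likewise for $\hat\delta^{ab}$. Here $\delta_0\in\cS$ is the conditional mean given the data, and $\delta_0+\delta_1^a$ is the conditional mean given also replica $a$. Components with different sets of replica indices are orthogonal.

\emph{Step 2: the components $\delta_2$ and $\hat\delta_2$.} Write $\alt\delta=\delta^{12}-\delta^{14}-\delta^{32}+\delta^{34}$. Let $f$ be an entry of $\alt\delta$ or $\alt\hat\delta$. Let $\phi$ be $(x^1-x^3)\circ(x^2-x^4)$ or $(g^1-g^3)\circ(g^2-g^4)$. Since $f$ is odd under $1\leftrightarrow3$ and under $2\leftrightarrow4$, the sum in \eqref{c1} reduces to
\begin{align*}
\tfrac14\big\langle\E[f\alt\epsilon],\ \E_0(\partial^1-\partial^3)(\partial^2-\partial^4)^\T\phi\big\rangle .
\end{align*}
The pairs $(1,3)$ and $(2,4)$ are conditionally independent. Each contributes $2C_x$ for a row and $2C_z$ for a sample. Thus
\begin{align*}
\E[f\alt\delta]=\cK_x\E[f\alt\hat\delta]+O(\cE'),\qquad \E[f\alt\hat\delta]=\cK_z\E[f\alt\delta]+O(\cE').
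\end{align*}
Every power of $\cK=\cK_x\cK_z$ has the form $A\mapsto\E[BAB^\T]$ for a random real matrix $B$. By Cauchy--Schwarz, $\|\cK^i(A)\|_{\rm op}\le\|A\|_{\rm op}\|\cK^i(I)\|_{\rm op}$, which tends to zero. So $I-\cK$ is invertible on all of $\cM$. It follows that $\E|\delta_2^{12}|^2+\E|\hat\delta_2^{12}|^2=O(\cE')$.

\emph{Step 3: the components $\delta_1$ and $\hat\delta_1$.} For $A\in\cM$, take $f=\ip A{\delta^{12}-\delta^{32}}$, and put $G=\E[\ip A{\delta_1^1}\delta_1^1]$. By Step 2,
\begin{align*}
\E[f\delta^{ab}]=\chi_aG+\chi_bG^\T+O(\cE'),\qquad a\ne b,
\end{align*}
where $\chi_1=1$, $\chi_3=-1$, and $\chi_a=0$ otherwise. Let $\phi(y,z^1)$ be an indicator in $y$ times a smooth compactly supported function of $z^1$, centered under $\E_0$. Given $X^1$, the regular pairs $(y_\ell,z_\ell^1)$ are IID with $z_\ell^1\sim\mathcal N(0,Q^{11})$. So the sample average of $\phi$ is $O(N^{-1/2})$ in $L^2$, and the left side of \eqref{c1} is $O(\Delta\sqrt v)$. Up to $O(\cE')$, the right side is
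\begin{align*}
\big\langle G,\ \E_0\big[\partial^1(\partial^2+\partial^3-2\partial^4)^\T-\partial^3(\partial^1+\partial^2-2\partial^4)^\T\big]\phi\big\rangle
=-\E_0\big[g^3\cdot G(\partial^1-g^2)\phi\big]=-\E_0\big[\hat g\cdot G\nabla_\omega\hat\phi\big],
\end{align*}
where $\hat\phi=\E_0[\phi|y,\omega]$. By Gaussian integration by parts, the last expectation is the derivative of $\int\hat\phi\,dP_\Gamma$ at $\Gamma=q$ in the direction $G$. It therefore equals $\E_0[\mathsf s_G\phi]$, where $\mathsf s_G(y,\omega)$ is the score in that direction.

Suppose that $\E_0[\mathsf s_{G'}\phi]=0$ for every such $\phi$. Then $\E_0[\mathsf s_{G'}|y,z]=0$. Given $(y,z)$, we have $\omega\sim\mathcal N(q\rho^{-1}z,\,q-q\rho^{-1}q)$. This location family is complete, and $\cP(y|z)>0$. So $\mathsf s_{G'}=0$, and $G'=0$ by Assumption \ref{A3}. Hence finitely many $\phi$ give an injective linear map $G'\mapsto(\E_0[\mathsf s_{G'}\phi])_\phi$, and $G=O(\cE')$. Summing over an orthonormal basis of matrices $A$ gives $\E|\delta_1^1|^2=O(\cE')$.

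Now take $f=\ip A{\hat\delta^{12}-\hat\delta^{32}}$ and $\phi=\ip A{(g^1-g^3)\circ g^2}$. This $f$ is orthogonal to $\delta_0$, so \eqref{c1} gives $\E f^2\le C\sqrt{\cE'\E f^2}+C\cE'$. Therefore $\E|\hat\delta_1^1|^2=O(\cE')$.

\emph{Step 4: the components $\delta_0$ and $\hat\delta_0$.} Let $f$ be an entry of $\delta^{12}$ or $\hat\delta^{12}$. Let $\phi$ be $x^1\circ x^2-\alpha q$ or $g^1\circ g^2-r$. By Steps 2 and 3, all the off-diagonal $\E[f\epsilon^{ab}]$ equal the same symmetric matrix, up to $O(\cE')$. The sum in \eqref{c1} is then the one computed in \eqref{grad}, so
\begin{align*}
\E[f\delta_0]=\cK_x\E[f\hat\delta_0]+O(\cE'),\qquad \E[f\hat\delta_0]=\cK_z\E[f\delta_0]+O(\cE').
\end{align*}
Both quantities are thus $O(\cE')$. Altogether $v\le C(\cE+\Delta\sqrt v)$, which gives
\begin{align*}
v_m\le C_m(\Delta^2+N^{-c}v_{m+1}).
\end{align*}
Since each $v_m$ is bounded, iterating $\lceil1/c\rceil$ times proves (i). Part (ii) follows from \eqref{c2} and \eqref{c1}, including their cases $\phi=1$.

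\emph{Step 5: the means.} We now know that $\E_\theta f\phi=\E f\,\E_0\phi+O(\Delta^2)$ for linear $f$, at either type of site and for every $\theta$. Insert this into \eqref{cav} with $f=1$ and with $\phi$ as in Step 4, and sum over the sites. This gives $\E\delta^{12}=\cK_x\E\hat\delta^{12}+\Upsilon+O(\Delta^2)$ and $\E\hat\delta^{12}=\cK_z\E\delta^{12}+O(\Delta^2)$, which is (iii).
\end{proof}

\section{Realization of the Decoupling Principle}
We first show that rows whose columns are hidden have little influence on the observations:
\begin{align}
I(X_S;Y|H_{S^c},X_{S^c})\le Ck^2/N. \label{hide}
\end{align}
Put $A=[X_S,X_S]$ and $z^0=\sum_{n\notin S}h_{\ell n}x_n$. Let $\pp_\theta$ be the average of $\cP(\cdot|z^0+\xi)$ over $\xi\sim\mathcal N(0,\theta A)$. Given $X$ and $H_{S^c}$, the outputs are independent, and $y_\ell$ has density $\pp_1$. The function $\KL(\pp_\theta\|\pp_0)$ and its derivative vanish at $\theta=0$. Its second derivative is
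\begin{align*}
\int\Big(\ddot\pp_\theta\log\frac{\pp_\theta}{\pp_0}+\frac{\dot\pp_\theta^2}{\pp_\theta}\Big)d\nu .
\end{align*}
The ratios $\dot\pp_\theta/\pp_\theta$ and $\ddot\pp_\theta/\pp_\theta$ are conditional means of $\frac12\ip A{\nabla^2}\cP/\cP$ and $\frac14\ip A{\nabla^2}^2\cP/\cP$. By Assumption \ref{A1} and \eqref{barron}, the second derivative is at most $C|A|^2(1+|A|+|z^0|)^C$. This has mean $O(k^2/N^2)$. Since $\pp_0$ does not depend on $X_S$, summing over $\ell$ proves \eqref{hide}.

\subsection{Construction of the Equivalent Channel}\label{S:real}
We prove Proposition \ref{P1}. Let $\cG=(Y,H_{S^c})$. These are the data of the admissible experiment in which $(t_n,u_n,\sigma_n)=(0,1,0)$ for $n\in S$. In that experiment, put
\begin{align*}
\hat r=\E[R^{12}|\cG],\qquad A=r^{1/2}\hat r^{-1/2},\qquad \check g_\ell=A\,\E[g_\ell|\cG].
\end{align*}
We use this definition when $|\hat r-r|$ is less than half the smallest eigenvalue of $r$. This holds w.o.p., by Step 1 of Lemma \ref{L6}. Otherwise we take any fixed array with $L^{-1}\sum_\ell\check g_\ell\circ\check g_\ell=r$. That identity then holds in both cases. Define
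\begin{align*}
b_n=\sum_\ell h_{\ell n}^*\,\check g_\ell,\qquad n\in S.
\end{align*}

Let $P^\otimes$ be the product of the marginal laws of $X_S$, $H_S$ and $\cG$. Under $P^\otimes$, the $b_n$ are IID $\mathcal N(0,r)$ given $(X_S,\cG)$. Hence
\begin{align*}
d\tilde P=\exp\Big(\sum_{n\in S}\big(x_n\cdot b_n-\tfrac12x_n\cdot rx_n\big)\Big)\,dP^\otimes
\end{align*}
defines a probability law with the stated properties. Its divergence from $P$ is
\begin{align}
\KL(P\|\tilde P)=I(X_S;\cG)+I(H_S;\cG|X_S)-k\,\E[x_1\cdot b_1]+\frac{k\alpha}2\ip r\rho. \label{KLsplit}
\end{align}

The first term is $O(k^2/N)$ by \eqref{hide}. For the second, pin the rows in $S$ and give them the parameters $(t,1-t,0)$. The matrices $K_\ell^{aa}$ do not depend on $t$. So \eqref{dlog} and Lemma \ref{L6}(ii)--(iii) give
\begin{align*}
I(H_S;\cG|X_S)=\frac k2\int_0^1\E[x_1\cdot R^{12}x_1]\,dt=\frac{k\alpha}2\ip r\rho+O(k^2/N).
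\end{align*}
For the third term, integrate by parts in $h_{\ell1}$ with $Y$ fixed. The vector $\check g_\ell$ does not depend on $h_{\ell 1}$, so
\begin{align*}
\E[x_1\cdot b_1]=\frac1L\sum_\ell\E[x_1\cdot(\check g_\ell\circ g_\ell)x_1]=\E[x_1^1\cdot AR^{21}x_1^1]+O(1/N),
\end{align*}
where $A=I$ on the exceptional event. Write $AR^{21}=Ar+\hat\delta^{21}+(A-I)\hat\delta^{21}$. Expand $A$ to first order in $\hat r-r=\E[\hat\delta^{34}|\cG]$. By Lemma \ref{L6}, the linear terms contribute $O(k/N)$. The remainder is at most $C\E[(|\hat\delta^{21}|^2+|\hat\delta^{34}|^2)|x_1^1|^2]=O(\Delta^2)$. Hence $\E[x_1\cdot b_1]=\alpha\ip r\rho+O(k/N)$. The terms of order $k$ in \eqref{KLsplit} cancel, and \eqref{main1} follows.

Now take $k=1$. Pinsker's inequality gives $\mathrm{TV}(P,\tilde P)=O(N^{-1/2})$. If two laws have second moments $m_2$ and $\tilde m_2$, their means differ by at most $\sqrt{2(m_2+\tilde m_2)\KL}$, by Cauchy--Schwarz and the bound of the squared Hellinger distance by $\KL$. Apply this to the posteriors of $x_1$ under $P$ and $\tilde P$, and integrate against the minimum of the two laws of $(Y,H)$. On that common part, which has mass $1-O(N^{-1/2})$, the two posterior means differ by $O(N^{-1/2})$ in $L^1$. This proves \eqref{main2}.

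Finally, in the regular experiment, $\E(x_n-\hat x_n)\circ(x_n-\hat x_n)=\alpha(V-\E\delta^{12})$. Lemma \ref{L6}(iii), with $k=1$ and $\Upsilon=0$, proves \eqref{main3}. \hfill$\square$

\subsection{Evaluation of the Decoupling Error}\label{S:err}
We prove Proposition \ref{P2}. Lemma \ref{L4} gives $F_L(0)=N\Phi_0(r)+O(N^{1-c})$. Also, $\E\log\cP(y_\ell|z_\ell)=\Psi(\rho)+O(N^{-1/2})$. Together these give the formula for $I(X;Y|H)$.

The operators in \eqref{K} preserve $\cS_+$, so the Neumann series gives $\kappa\ge\frac\alpha4\E\Tr(VC_zVC_z)$. This is positive, because $V\succ0$ and $\Pi\E C_z=-r\ne0$.

\emph{Small blocks.} Let $j\le k\le N^{1-\varepsilon}$. Pin rows $1,\dots,j-1$, and give row $j$ the parameters $(t,1-t,(1-t)r)$. Let $\iota(t)$ be the mutual information between $x_j$ and the data. Then
\begin{align*}
\iota(1)=I(x_j;Y,H|x_1,\dots,x_{j-1}),\qquad \iota(0)=I(x;b)+O(1/N).
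\end{align*}
The second relation is \eqref{hide} for one row, together with the conditional independence of the side output and the other data given $x_j$.

Let a prime denote the experiment in which row $j$ is also pinned. Then $\iota=\E'\log\mathcal Z'-\E\log\mathcal Z$. Again $K_\ell^{aa}$ is constant, so \eqref{dlog} and Lemma \ref{L6}(ii) give
\begin{align*}
\frac{d\iota}{dt}=\tfrac12\E'[x_j\cdot\hat\delta^{12}x_j]-\tfrac12\E[x_j^1\cdot\hat\delta^{12}x_j^2]
=\tfrac\alpha2\ip\rho{\E'\hat\delta^{12}}-\tfrac\alpha2\ip q{\E\hat\delta^{12}}+O(\Delta^2).
\end{align*}
In both experiments, $\Upsilon=(j/N)V+O(1/N)$. By Lemma \ref{L6}(iii),
\begin{align}
I(x_j;Y,H|x_1,\dots,x_{j-1})=I(x;b)+2\kappa j/N+O(\Delta^2). \label{incr}
\end{align}
Summing over $j\le k$ in \eqref{TC} proves \eqref{main5}.

\emph{Large blocks.} Let $s=k/N\in(0,1]$. Revealing $X_S$ leaves a model with $N'=N-k$ rows, in which each $z_\ell$ has a known Gaussian offset with covariance $[X_S,X_S]$. Move this covariance to $s\rho$, one sample at a time. The proof of \eqref{dlog} applies, with every $\dot K_\ell^{ab}$ equal to $s\rho-[X_S,X_S]$. By the remarks after \eqref{barron}, the mean log-likelihood changes by $O(\sqrt N)$ in total.

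The resulting channel outputs $(y,o)$, where $o\sim\mathcal N(0,\rho)$ and $y\sim\cP(\cdot|z+\sqrt s\,o)$. It satisfies the bounds in Assumption \ref{A1} uniformly in $s$. Its potential in Lemma \ref{L4} is $N\Phi_s$, and a maximizing fixed point solves
\begin{align*}
r_s=\sr\big(s\rho+(1-s)\sq(r_s)\big).
\end{align*}
For $s$ below some $s_0>0$, compactness, Assumption \ref{A2} and the implicit function theorem show that $r_s$ is a smooth branch through $r$. For $s\ge s_0$, we have $r_s\succeq\sr(s_0\rho)$. This matrix is positive definite. Otherwise $v_{s_0\rho}(y|\cdot)$ would be constant along some $\mathbb F$-linear direction. By injectivity of Gaussian convolution, so would the channel, and then $r$ would be singular.

Lemma \ref{L4} therefore applies uniformly in $s$. Together with \eqref{TC} and the case $j=k=1$ of \eqref{incr}, it gives
\begin{align}
\TC_k=N\Theta(k/N)+O(N^{1-c}), \label{large}
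\end{align}
where $c$ does not depend on $\varepsilon$.

For small $s$, differentiating \eqref{pot} at the critical point $r_s$ gives
\begin{align*}
\Theta'(s)=\tfrac\alpha2\ip{r_s}\rho-\psi(r_s)-I(x;b).
\end{align*}
This vanishes at $s=0$. The derivative of $r_s$ at $0$ is $\cK_z(I-\cK_x\cK_z)^{-1}V$. Hence $\Theta''(0)=2\kappa$, and $\Theta(s)=\kappa s^2+O(s^3)$.

Finally, choose $\varepsilon<c/2$. For $k\le N^{1-\varepsilon}$, \eqref{main4} follows from \eqref{main5}. For larger $k$, monotonicity gives $\TC_k\ge\frac\kappa2N^{1-2\varepsilon}$, so the error in \eqref{large} is $o(\TC_k)$. This proves \eqref{main4}. \hfill$\square$

\section{Conclusion}
We proved the decoupling principle predicted in \cite{ZY} for Gaussian mixing matrices and smooth identifiable channels, away from phase transitions. It holds jointly for $o(\sqrt N)$ rows, and in relative entropy this range cannot be enlarged. The error at every growing block size is given by the replica potential. For sublinear blocks, its constant is determined by the linearized fixed point equations.

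\appendices
\section{Proof of Lemma \ref{L1}}
Condition on the pinned rows. Under the reference law, the $y_\ell$ have law $\nu$ and the side outputs $b_n$ have law $\mathcal N(0,\sigma_n)$, independently of everything else. A configuration of the unobserved variables has weight
\begin{align*}
\mathcal W=\prod_\ell\cP(y_\ell|z_\ell)\prod_ne^{x_n\cdot b_n-x_n\cdot\sigma_nx_n/2},
\end{align*}
and $\mathcal Z$ is the prior mean of $\mathcal W$. By Bayes' rule,
\begin{align*}
\E f=\E_{\rm ref}[\mathcal Z^{1-j}f\,\mathcal W^1\cdots\mathcal W^j],\qquad \E\log\mathcal Z=\E_{\rm ref}[\mathcal Z\log\mathcal Z],
\end{align*}
where the unobserved variables of different replicas are now independent. Given the signals, the $z_\ell^a$ are centered Gaussian, independent over $\ell$, with covariances $K_\ell^{ab}$. The variables $x_n^a\cdot b_n$ have covariances $x_n^a\cdot\sigma_nx_n^b$.

By Gaussian integration by parts, the $\theta$-derivative is one half of the second derivatives in these variables, contracted with the derivatives of their covariances. The diagonal terms of the side outputs cancel against the derivative of $-\frac12x_n\cdot\sigma_nx_n$. On the product $f\,\mathcal W^1\cdots\mathcal W^j$, the gradient in $z_\ell^a$ acts as $\partial_\ell^a$ on $f$. This gives the terms with $a,b\le j$.

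One derivative of $\mathcal Z^{1-j}$ gives $(1-j)\mathcal Z^{-j}\mathcal Z'$, and two give $(1-j)\mathcal Z^{-j}\mathcal Z''+j(j-1)\mathcal Z^{-j-1}\mathcal Z'\mathcal Z'$. Each differentiated factor $\mathcal Z$ introduces a new replica. This yields the remaining coefficients in \eqref{df}. For \eqref{dlog}, use $(\mathcal Z\log\mathcal Z)''=\mathcal Z''(1+\log\mathcal Z)+\mathcal Z'\mathcal Z'/\mathcal Z$ and $\E\,\mathcal D_{11}1=0$.

The absolute value of every term is bounded by the expectation of a polynomially bounded function of finitely many replicas, possibly multiplied by $|\log\mathcal Z|$. These are finite, locally uniformly in $\theta$, by Assumption \ref{A1} and \eqref{barron}. Fubini's theorem thus justifies the computation in integrated form. The identities extend to the endpoints by Scheff\'e's lemma and the same moment bounds.

\section{Proof of Lemma \ref{L2}}
Removing one sample changes $\log\mathcal Z_J$ by $O_\prec(1)$, so we may assume that all samples are regular. Let $\mathcal I$ be the set of irregular rows, let $e_\ell\prec N^{-\varepsilon/2}$ be their contribution to $z_\ell$, and put $K=1+|\Lambda|$.

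Let $O$ be the list whose coordinates are the pairs $((h_{\ell n})_{n\notin\mathcal I},y_\ell)$ and the new side outputs. Given $U=(X,(e_\ell))$, these coordinates are independent. Their log-densities are $O_\prec(K)$, where the Gaussian law of the $h_{\ell n}$ is included in the reference measure. We have $\mathcal Z_J(\Lambda)=\pp(O|\cG)$, where $\cG$ denotes the other data attached to $\mathcal I$.

\emph{Removing the conditioning.} Let $\cG^+=(\cG,X_{\mathcal I},(e_\ell))$. Let $U_0$ be $U$ with $X_{\mathcal I}$ and all $e_\ell$ set to zero, and let $\pp_0$ be the resulting density of $O$. By \eqref{barron}, up to errors $O_\prec(1)$,
\begin{align*}
\log\pp_0(O)\le\log\pp(O)\le\log\pp(O|\cG)\le\log\pp(O|\cG^+).
\end{align*}
By Bayes' rule and Jensen's inequality,
\begin{align*}
\log\frac{\pp_0(O)}{\pp(O|\cG^+)}\ge\E\Big[\log\frac{\pp(O|U_0)}{\pp(O|U)}\,\Big|\,O,\cG^+\Big]=O_\prec(KN^{1-\varepsilon/2}).
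\end{align*}
So it suffices to treat $\log\pp(O)$.

Now choose between the given experiment and the regular one by a hidden fair coin, keeping the same set $\mathcal I$. Let $\bar\pp$ be the density of $O$ in this mixture. In either component, $\log\bar\pp(O)-\log\pp(O)\prec1$, by \eqref{barron} and $\bar\pp\ge\pp/2$. It therefore suffices to show that $\log\bar\pp(O)$ concentrates around a constant under the mixture. Taking expectations in the regular component then identifies that constant with $F_J(\Lambda)$.

\emph{Concentration given $U$.} For a set $B$ of coordinates, compare $\bar\pp(O_B|O_{B^c})$ with $1$ and with $\pp(O_B|U)$, using \eqref{barron} with $t=N^\eta|B|$. A union bound shows that w.o.p.
\begin{align*}
|\log\bar\pp(O)-\log\bar\pp(O_{B^c})|\le2KN^\eta|B|\qquad\text{for all }B.
\end{align*}
On the set of lists with this property, $\log\bar\pp$ is $4KN^\eta$-Lipschitz for the Hamming distance. Let $G$ be its largest extension with the same Lipschitz constant. McDiarmid's inequality \cite{McD} states that a function of $n$ independent coordinates, each of which can change it by at most $a$, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(na^2)}$. Hence $G-\E[G|U]\prec KN^{1/2+\eta}$.

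\emph{Dependence on $U$.} The function $\E[G|U]$ is invariant under permutations of the rows outside $\mathcal I$. Let $U'$ be an independent copy of $U$, with signal $X'$. Divide $\mathbb R^d$ into cubes of side $a=N^{-1/(2d+4)}$. All rows are $O_\prec(1)$, so they meet $O_\prec(a^{-d})$ cubes. In each cube, the counts of the two signals differ by $O_\prec(\sqrt N)$. After a permutation of the rows,
\begin{align*}
\|X-X'\|^2\prec Na^2+a^{-d}\sqrt N+N^{1-\varepsilon}\le3N^{1-2c},\qquad 2c=\min\{\varepsilon,1/(d+2)\}.
\end{align*}
By \eqref{TV}, the total variation distances between the conditional laws of the coordinates of $O$ sum to $O_\prec(KN^{1-c})$. Coupling the coordinates optimally gives $\E[G|U]-\E[G|U']\prec K^2N^{1-c+\eta}$. Since $\eta$ is arbitrary, the lemma holds with $\beta=c/3$.

\section{Proof of Lemma \ref{L3}}
The sum of the side output at level $\Lambda$ and $W_n(t)$ is a sufficient statistic, and it is an output at level $\Lambda+tD$. So $\mathcal Z_J(\Lambda+tD)/\mathcal Z_J(\Lambda)$ is the conditional likelihood ratio of $W$ against the driftless law. For an adapted estimate $X'(u)$, put
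\begin{align*}
\mathcal L(X')=\sum_n\int_0^t\big(x_n'\cdot dW_n-\tfrac12x_n'\cdot Dx_n'\,du\big)
=\frac L2\int_0^t\big\langle D,\ [X,X]-[X-X',X-X']\big\rangle\,du+O_\prec(\sqrt N).
\end{align*}
The error is a martingale, whose quadratic variation is $O_\prec(N)$ in both cases below. Also $[X,X]-\rho\prec N^{-1/2}$.

For an estimate that is constant in time, $e^{\mathcal L(X')}$ is a conditional density of $W$. By \eqref{barron}, $\mathcal L(X')$ exceeds the true log-likelihood ratio by at most $O_\prec(1)$. This is (i).

Kailath's formula \cite{Kailath} states that, for a square-integrable signal in independent white Gaussian noise, the log-likelihood ratio equals $\mathcal L(X')$ with $X'(u)$ the causal posterior mean. Convexity of the loss then gives (ii).

\end{document}
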